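# LOG-LINEAR LEARNING IN POTENTIAL GAMES CAN CYCLE FOREVER IN THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether spatial adaptive play (log-linear learning) brings each agent of a sparse potential game into equilibrium in a time independent of the number of agents. For networks in the plane it does. This follows from a 1977 theorem of Holley and Stroock: in dimensions one and two, every stationary distribution of a stochastic Ising model with a bounded, finite-range potential, translation invariant or not, is a Gibbs distribution. We prove that this theorem is false in every dimension d ≥ 3. Specifically, we construct a potential game on Z³, with bounded rewards and three kinds of two-player local game, for which log-linear learning has a stationary distribution that is not Gibbs. Under it, a fixed group of agents cycles through its actions forever at a positive rate. The game is not translation invariant. We deduce that Q-learning spatial adaptive play, in two-action games with unknown noisy rewards, has a size-independent equilibration guarantee if and only if d ≤ 2.

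**Key words.** Potential games, learning in games, Glauber dynamics, Gibbs distributions.

**AMS subject classifications.** 91A26, 60K35, 82C20

## 1. Introduction.

Potential games are used to control large distributed systems because they let each agent act on local information. The standard way to steer such a system towards high potential is *spatial adaptive play* (SAP), or log-linear learning [Blume, 1993; Young, 1998]. Its guarantees rest on one fact: in the long run, play follows the Gibbs distribution of the potential.

For a large network, this is useful only if the long run arrives in a time governed by local structure. Chapman, Leslie, Rogers and Jennings [2011] achieve this for the estimation of unknown noisy rewards, using exploration schedules that depend only on neighbourhood sizes. Their guarantee for SAP, however, still involves the total number of agents, a dependence that they point out their graphical representations were meant to avoid.

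We therefore ask for a very modest local guarantee. Fix the temperature, and ask only that time-averaged play near a given agent should resemble *some* Gibbs distribution after a time independent of the size of the network. This is far weaker than rapid mixing, since it allows coexisting conventions and metastability.

By compactness, the guarantee holds if every stationary distribution on the infinite lattice is Gibbs. Holley and Stroock [1977] proved this for d ≤ 2. To our knowledge, it has remained open whether their theorem extends to higher dimensions. Our main results are:

1. For every d ≥ 3, there is a potential game on Z^d, with bounded rewards and finite range, for which SAP has a stationary distribution that is not Gibbs (Theorem 6.3).
2. The same holds with two actions per agent, which is the setting of Holley and Stroock (Corollary 6.4).
3. In two-action games with unknown noisy rewards, Q-learning SAP equilibrates in size-independent time if and only if d ≤ 2. In three dimensions, an agent in a network of size N can stay out of equilibrium for a time of order N^{1/3}, even with exact reward estimates (Theorem 7.1).

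The mechanism is a train of gears. Actions are angles, and groups of agents coordinate on a common angle. These groups form shafts, which branch as they leave the origin and are geared so that at distance r they turn at speed r^{−α}. Friction at that scale dissipates power r^{d−2α}. To deliver unit power to the origin, each of the r^{d−1} shafts must carry torque r^{α−(d−1)}. Both quantities decay precisely when

$$d/2<\alpha<d-1,$$

which is possible only for d > 2. We take α = log₂3. The work lies in building such a machine from finitely many actions and bounded rewards, so that it neither jams nor slips although every agent makes mistakes at a constant rate.

Section 2 discusses earlier work, and Section 3 states the problem. Section 4 constructs the game, and Section 5 proves static estimates for it. Section 6 proves perpetual cycling, Section 7 treats finite networks with learned rewards, and Section 8 concludes.

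## 2. Related work.

Convergence times of log-linear learning on networks are studied by Montanari and Saberi [2010] and Shah and Shin [2010], among others. Closer to our question, Babichenko and Tamuz [2016] bound the number of better responses of each agent on graphs of slow growth. They also show that a binary tree can funnel arbitrarily many moves to its root.

In probability theory, SAP is known as heat-bath Glauber dynamics. Holley [1971] showed that, for translation invariant potentials, translation invariant stationary distributions are Gibbs in every dimension. Holley and Stroock [1977] removed both invariance assumptions for d ≤ 2; see also Liggett [1985, Chapter IV] and Jahnel and Köppl [2023].

The closest counterexample is due to Lammers and Toninelli [2024], who find non-reversible stationary states on regular trees. Their setting has exponential volume growth. Gallay and Slijepčević [2001] identify the same critical dimension, two, for energy flow in deterministic gradient systems. Rotating states on Z³ are studied by Maes and Shlosman [2011] and Jahnel and Külske [2014], but there the local update rule is itself irreversible. In our game every update satisfies detailed balance.

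Several of our tools are borrowed. The weight 1 + κ cos θ comes from loop models [Domany et al., 1981], and the tree is of the kind used by Doyle and Snell [1984] to prove that Z³ is transient. We also use the relative entropy method [Holley, 1971; Yau, 1991] and the cut-width bound of Berger et al. [2005].

## 3. Background.

### 3.1. Lattice potential games.

The agents form a set V ⊆ Z^d, and each has an action set A of size q. Each set γ ⊆ V of diameter at most R carries a *local game*, with common payoff $P_\gamma(a_\gamma)$ satisfying $|P_\gamma|\le\bar r$. Agent i's reward is $r_i=\sum_{\gamma\ni i}P_\gamma$. This is a game in hypergraphical normal form, with potential $\sum_\gamma P_\gamma$. We call $(q,R,\bar r)$ its *bounds*.

### 3.2. Spatial adaptive play.

Each agent revises at the times of its own rate-one Poisson clock. It then chooses action b with probability $p_i(b\mid a)\propto\exp r_i(b,a_{-i})$; the temperature is absorbed into the rewards. Write

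$$E_iF(a)=\sum_b p_i(b\mid a)F(b,a_{-i}),\qquad \mathcal LF=\sum_i(E_iF-F).$$

A function is *local* if it depends on finitely many agents. A distribution ν is stationary if and only if $\nu(\mathcal LF)=0$ for all local F [Liggett, 1985, Chapter I]. It is *Gibbs* if $\nu(E_iF-F)=0$ for every i and every local F. When V is finite, both conditions say that ν is proportional to the exponential of the potential.

THEOREM 3.1 (Holley and Stroock [1977]). *If V = Z^d, d ≤ 2 and q = 2, then every stationary distribution of SAP is Gibbs.*

### 3.3. Unknown noisy rewards.

In *Q-learning SAP*, agent i uses an estimate $Q_i$ in place of $r_i$. After each revision it observes its reward plus an error, whose conditional mean is zero and whose conditional variance is at most σ².

For each joint action of the agents within distance R, the estimate $Q_i$ is the average of the corresponding observations, and is arbitrary before the first one. Estimates are truncated to the range of rewards allowed by the bounds.

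### 3.4. Problem definition.

Let $\bar\nu_T$ be the distribution of play at a uniformly random time in [0,T]. Define

$$g_{i,\rho}(\nu)=\sup_F|\nu(E_iF-F)|,$$

where F ranges over functions with |F| ≤ 1 that depend only on agents within distance ρ of i. All these gaps vanish exactly when ν is Gibbs.

DEFINITION 3.2. *A learning rule* equilibrates locally *on a class of games if, for all ρ and δ > 0, there is a $T_0$ such that $g_{i,\rho}(\bar\nu_T)\le\delta$ for every $T\ge T_0$, every game in the class, every initial state and every agent i.*

The problem is to decide whether this holds on the class of all finite games in Z^d with given bounds.

## 4. Construction of the game.

### 4.1. Parameters.

We use expanders of every size. There is an absolute integer $d_0\ge4$ such that, for every W, some $d_0$-regular multigraph on W vertices has all nontrivial adjacency eigenvalues of modulus at most $d_0/2$. (Add loops to the expanders in Dinur [2007, Section 2] and take a power.)

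Let $\beta=2^n$ be large, let $\Delta=d_0^n\ge\beta^2$, and put κ = β/Δ. Let $G_W$ be the nth power of the adjacency matrix, so that its row sums are Δ. For complex vectors y, z with entries of modulus at most one,

$$\Big|\kappa\sum_{j,l}G_W(j,l)\,y_j\bar z_l-\beta W\operatorname{avg}(y)\,\overline{\operatorname{avg}(z)}\Big|\le W. \tag{4.1}$$

Let q be the least power of two exceeding 9Δ. The action set A consists of the q multiples of 2π/q, taken modulo 2π. Finally, put

$$W_k=W_0+\lceil k/\sqrt\beta\,\rceil .$$

Throughout, C and c are positive absolute constants, and $C_\beta$ depends only on β. Their values may change between occurrences. In particular, $q\le\beta^C$.

We first fix β sufficiently large. Then, for the finitely many absolute constants that occur below,

$$\beta^{CW_k}\le\beta^{2CW_0}(21/20)^k,\qquad e^{-c\beta W_k}\le e^{-c\beta W_0}100^{-k}. \tag{4.2}$$

We next fix the integer $W_0$ sufficiently large in terms of β. Thus any factor $C_\beta W^Ce^{C_\beta\sqrt W}$ below is at most $e^W$ for $W\ge W_0$.

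### 4.2. Cells, shafts and gears.

We build a rooted tree, whose vertices are called *cells* and whose edges are called *links*. A *shaft* of stage k ≥ 1 is a path of $2^{k+2}$ links. Four shafts of stage 1 leave the root o. Four shafts of stage k+1 leave the outer end of each shaft of stage k. The links of a shaft, and its cells other than its inner end, have the stage of the shaft. The root has stage 0.

We write a link as e = (u,v), with u nearer the root. Its *ratio* $M_e$ is 3 if it is the first link of its shaft, and 1 otherwise.

A cell of stage k contains $W_k$ agents, called *rotors*. We write $\theta_x$ for the action of rotor x. For a cell u of size W, we introduce *bonds* as follows:

- For each ordered pair j ≠ l, there are $G_W(j,l)$ bonds of ratio 1 from rotor j of u to rotor l of u.
- For each link e = (u,v) and all j, l ≤ W, there are $G_W(j,l)$ bonds of ratio $M_e$ from rotor j of u to rotor l of v.

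The bonds of one cell, or of one link, form a *bundle*. Bonds will be long, so they cannot be local games themselves. We implement each one by a strip of further agents.

### 4.3. Placing the agents in three dimensions.

First give each cell a coarse position X ∈ Z³. The root is at (0,0,8). The four shafts leaving a cell advance by the four steps (ε,ε′,1), with ε, ε′ ∈ {0,1}. The height z of a cell of stage k then lies in $(2^{k+2},2^{k+3}]$, and its other coordinates lie in [0,z].

Put $S(z)=(W_0+\beta^{-1/2}\log_2z)^2$, which is comparable to $W_k^2$. The *anchor* of the cell is S(z)X, rounded to a lattice point. Rotor j is placed at the anchor plus $jW_k(1,1,1)$.

Consider a bond of ratio M from x to y, where x lies in a cell of size W. Let π(0),…,π(L) be the lattice path from x to y that corrects the three coordinates in order. Put $h=\lceil\sqrt W\rceil$. The *strip* of the bond is the grid {0,…,L} × {0,…,h−1} of new agents, called *relays*. Relay (s,l) is placed at π(s) + l(1,1,1).

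Adjacent relays in the grid, with actions ξ and ξ′, play the local game $J\,\mathbf 1\{\xi=\xi'\}$, where $e^J=100\beta q$. The strip is attached to its rotors by the local games

$$\log\big(1+\sqrt{2\kappa}\cos(\theta_x-\xi_{(0,0)})\big),\qquad \log\big(1+\sqrt{2\kappa}\cos(M\theta_y-\xi_{(L,0)})\big).$$

There are no other local games. Since $\sqrt{2\kappa}\le1/2$, all payoffs are bounded by J.

LEMMA 4.1. *Every strip has L ≤ CW². Agents that share a local game are placed within sup-norm distance one. No lattice point receives more than CΔ agents.*

*Proof.* Since $zS'(z)\le CS(z)$, the anchors of adjacent cells are within distance CS(z). Each bundle therefore lies within CS(z) of its anchor, which gives the first claim. The second is immediate.

The inner ends of the shafts of one stage have distinct coarse positions, because shaft lengths are distinct powers of two. Shafts of the same stage and direction are therefore disjoint, and at most four cells share a coarse position. At equal heights, distinct coarse positions give anchors at least S(z) − 1 apart. For z < z′ we have $z'S(z')-zS(z)\ge(z'-z)S(z')$. Hence at most C bundles reach any lattice point.

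Now fix a bundle and a lattice point. On the first two legs of a strip, the third coordinate of the point determines both the starting rotor and the lane l, because rotors are spaced at least h apart. On the last leg, the first coordinate determines the final rotor and the lane. So the bundle places at most CΔ agents at that point. □

Dilating the lattice by a factor $C_\beta$, we can give all agents distinct sites. We fill the unused sites with agents whose reward is zero. The result is a lattice potential game Γ on Z³, whose bounds depend only on β.

LEMMA 4.2. *Summing the Gibbs weight of the strip of a bond b over its relays gives a constant multiple of*

$$1+\kappa p_b\cos(\theta_x-M\theta_y),\qquad\text{where } 1-1/\beta\le p_b\le1 .$$

*Proof.* Without its two attachments, the strip is a Potts model. We use its random-cluster representation [Grimmett, 2006, Chapters 1 and 3]. Open clusters receive independent uniform colours, and the open edges dominate independent percolation in which an edge is closed with probability $qe^{-J}=1/(100\beta)$.

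Let $p_b$ be the probability that (0,0) and (L,0) are connected. If they are, the product of the attachment weights has mean $1+\kappa\cos(\theta_x-M\theta_y)$. Otherwise it has mean 1.

If they are not connected, a closed dual path runs from some bottom edge, say the sth, to another side of the grid. Its length is at least min(s, L+1−s, h). Hence

$$1-p_b\le\sum_{s=1}^L\ \sum_{m\ge\min(s,L+1-s,h)}\Big(\frac3{100\beta}\Big)^m\le\frac1\beta,$$

where we use L ≤ CW² and $h\ge\sqrt W$. □

## 5. Estimates for truncated games.

We will find the stationary distribution by truncating Γ and turning its outer boundary slowly. This section shows that the truncated machine turns freely and is rarely close to slipping.

### 5.1. The truncated game.

Fix K ≥ 1 and 0 < ω ≤ 1. Keep the cells of stage at most K, together with the strips between their rotors. Give each rotor x in an outermost cell the additional time-dependent reward

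$$\Delta\log\big(1+\kappa\cos(\theta_x-\omega3^{-K}t)\big).$$

We regard this as one more link of the shaft, with ratio 1 and stage K. It leads to an imaginary cell, the *motor*, whose rotors all have angle $\omega3^{-K}t$.

Let $\mu_t$ be the Gibbs distribution at time t, and let $\hat\mu_t$ be its marginal on the rotors. Then $\hat\mu_t\propto w_t$, where $w_t$ is the product of the factors in Lemma 4.2 and the motor factors. Given the rotors, the strips are independent and their law does not depend on t.

In this section t is fixed, and ν is any distribution on action profiles, with rotor marginal $\hat\nu$. Put $\varphi=(\nu/\mu_t)^{1/2}$ and $\hat\varphi=(\hat\nu/\hat\mu_t)^{1/2}$. Define

$$I_y=\mu_t(\operatorname{Var}_y\varphi),\qquad I=\sum_yI_y,\qquad \hat I_x=\hat\mu_t(\operatorname{Var}_x\hat\varphi).$$

Here a subscript indicates the coordinates that are redrawn conditionally on all others. Let $B_x$ consist of rotor x and all strips attached to it, and put $I(B_x)=\sum_{y\in B_x}I_y$. Each agent lies in at most two of these blocks.

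LEMMA 5.1. *For a rotor x in a cell of size W, we have $\hat I_x\le e^WI(B_x)$.*

*Proof.* Condition on the other rotors. The strips outside $B_x$ are then independent of $B_x$. By the inequalities of Minkowski and Jensen, the L² norm of $E_{B_x}\varphi$ over those strips is at most the conditional mean of $\hat\varphi$. Since φ and $\hat\varphi$ both have norm one, this gives $\hat I_x\le\mu_t(\operatorname{Var}_{B_x}\varphi)$.

Order $B_x$ by listing x first and then each strip, column by column. At most $C_\beta\sqrt W$ local games join an initial segment to the rest of the block. Draw two independent configurations of $B_x$ from its conditional law, and change the first into the second in this order.

Exchanging an initial segment between two configurations is a bijection on pairs, and it changes their joint probability by a factor at most $e^{C_\beta\sqrt W}$. Also, single-agent conditional probabilities are at least $1/C_\beta$. Cauchy–Schwarz along the interpolation therefore gives

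$$\mu_t(\operatorname{Var}_{B_x}\varphi)\le C_\beta|B_x|e^{C_\beta\sqrt W}I(B_x).$$

Finally, $|B_x|\le C_\beta W^3$. □

### 5.2. The machine turns freely.

The formula for $w_t$ makes sense for real angles. We can therefore define the *torque* $\tau_x=\partial\log w_t/\partial\theta_x$, which satisfies $|\tau_x|\le C_\beta$. The next lemma is the reason that a finite action set does not jam the gears.

LEMMA 5.2. *Under $\hat\mu_t$, the torque $\tau_x$ has conditional mean zero given the other rotors. Consequently, $|\nu(\tau_x)|\le e^W I(B_x)^{1/2}$.*

*Proof.* As a function of $\theta_x$, the weight $w_t$ is a trigonometric polynomial. The cell of x contributes at most 2Δ to its degree, the inner link at most 3Δ, and the outer links at most 4Δ. So the degree is less than q.

The derivative has no constant term, and therefore sums to exactly zero over the q angles in A. This proves the first claim. Writing $\hat E_x$ for the conditional mean under $\hat\mu_t$, we obtain

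$$|\nu(\tau_x)|=\big|\hat\mu_t\big(\tau_x(\hat\varphi^2-(\hat E_x\hat\varphi)^2)\big)\big|\le C_\beta\hat I_x^{1/2}.$$

Now apply Lemma 5.1. □

### 5.3. Links are rarely strained.

For a cell v, let $m_v^{(M)}$ be the average of $e^{\mathrm iM\theta_x}$ over its rotors. Put $m_v=m_v^{(1)}$ and $\vartheta_v=\arg m_v$, with arg 0 = 0. Call a link e = (u,v) *strained* if either

- $\min(|m_u|,|m_v|)\le1-10^{-4}$, or
- $\vartheta_u-M_e\vartheta_v$ is within 1/10 of π, modulo 2π.

Let $u_1$ be the outer endpoint of e if e lies in the first half of its shaft, and the inner endpoint otherwise. Let $u_2$ be the next cell beyond $u_1$, moving away from e. Shafts have at least eight links. Hence $u_1$ and $u_2$ each lie on exactly two links, and those links other than e have ratio 1.

Let $\Lambda_e$ be the set of actual rotors in u, v and $u_2$, and put $I_e=\sum_{x\in\Lambda_e}I(B_x)$. These sets overlap boundedly, so

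$$\sum_eI_e\le CI. \tag{5.1}$$

LEMMA 5.3. *Let e have stage k, put W = $W_k$, and suppose that e is strained in θ. Then there is a sequence $\theta=\theta^0,\dots,\theta^\ell$, with ℓ ≤ qW and each step changing one rotor of $\Lambda_e$, such that*

$$w_t(\theta^j)\ge e^{-CW}w_t(\theta)\ \text{ for all } j,\qquad w_t(\theta^\ell)\ge e^{c\beta W}w_t(\theta).$$

*Proof.* We have $\log(1+\kappa p_b\cos s)=\kappa\cos s+O(\kappa/\beta+\kappa^2)$. Over a bundle these errors sum to O(W). Nearby cells differ in size by at most one, which contributes a further error O(β). By (4.1), as a function of the rotors in $\Lambda_e$,

$$\log w_t=\text{constant}+\beta W\Psi+O(W),\qquad 
\Psi=\sum_z|m_z|^2+\sum_{f=(z,z')}\operatorname{Re}\Big(m_z\overline{m_{z'}^{(M_f)}}\Big).$$

The sums are over the cells and links that meet $\Lambda_e$, and the implied constant is absolute. It suffices to raise Ψ by $10^{-8}$ without ever lowering it by more than C/β.

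*Case 1: an endpoint z has $|m_z|\le1-10^{-4}$.* Let η be the empirical distribution of actions in z. Then Ψ is $|m_z|^2$ plus an affine function of η. Along the segment $(1-s)\eta+s\delta_b$, it changes by

$$s\,\lambda(b)+s^2|e^{\mathrm ib}-m_z|^2,$$

where the coefficient λ(b) has mean zero under η. Choose b with λ(b) ≥ 0. Then Ψ increases along the segment, by at least $10^{-8}$ in total.

Move the rotors to b one at a time, taking those with each original action at a proportional pace. The empirical distribution stays within 2q/W of the segment in ℓ¹, and 2q/W ≤ 1/β.

*Case 2: both endpoints have $|m|>1-10^{-4}$.* By Cauchy–Schwarz,

$$|m_v^{(M_e)}-e^{\mathrm iM_e\vartheta_v}|\le3\sqrt{2(1-|m_v|)}<0.043 .$$

Since e is strained, $\zeta=m_u\overline{m_v^{(M_e)}}$ is within 0.15 of −1. Turn all rotors of $u_1$ by 2s, and all rotors of $u_2$ by s. Up to a constant,

$$\Psi(s)=\operatorname{Re}(\zeta e^{\mathrm ips})+\operatorname{Re}(\zeta_1e^{\mathrm is})+\operatorname{Re}(\zeta_2e^{\mathrm is}),$$

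where |p| ∈ {2,6} and $|\zeta_1|,|\zeta_2|\le1$. For |s| ≤ 1/60, the first term is at most −3/4, so Ψ″(s) ≥ 3 − 2 = 1. In one of the two directions, therefore, Ψ(s) − Ψ(0) ≥ s²/2.

Advance s in that direction in steps of 2π/q, until |s| ≥ 1/100. Perform each step one rotor at a time. Within a step Ψ varies by at most C/q ≤ C/β, and there are at most qW moves altogether. □

LEMMA 5.4. *If e has stage k, then $\nu(e\text{ is strained})\le\beta^{CW_k}\big(I_e+e^{-c\beta W_k}\big)$.*

*Proof.* For each strained θ, take the sequence of Lemma 5.3 and erase any loops. By Cauchy–Schwarz,

$$\hat\nu(\theta)\le2e^{-c\beta W}\hat\nu(\theta^\ell)+2qWe^{CW}\sum_j\hat\mu_t(\theta^j)\big(\hat\varphi(\theta^j)-\hat\varphi(\theta^{j-1})\big)^2 .$$

Only rotors in $\Lambda_e$ move. Hence each configuration occurs in the sequences of at most $q^{|\Lambda_e|}\le\beta^{CW}$ starting points. Summing over θ bounds the probability by $\beta^{CW}\big(e^{-c\beta W}+C_\beta\sum_{x\in\Lambda_e}\hat I_x\big)$. Lemma 5.1 completes the proof. □

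## 6. Perpetual cycling of spatial adaptive play.

Run SAP in the truncated game, starting from $\mu_0$, and let $\nu_t$ be the law of play. We apply Section 5 with $\nu=\nu_t$. Angle brackets denote the average over t ∈ [0,T], including an expectation under $\nu_t$ where appropriate.

### 6.1. Dissipation.

LEMMA 6.1. *For all K and T, we have $\langle I\rangle\le\beta^{CW_0}\omega^2$.*

*Proof.* Give each rotor x of stage k the speed $s_x=\omega3^{-k}$. Each factor of $w_t$ is unchanged if time advances and all angles turn at these speeds. Hence

$$\partial_t\log w_t=-\sum_xs_x\tau_x .$$

By Lemma 5.2, the right side has mean zero under $\hat\mu_t$. The normalising constant therefore does not depend on t, and the same formula holds for $\partial_t\log\mu_t$.

Let H(t) be the relative entropy of $\nu_t$ with respect to $\mu_t$. Using $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$, and then Lemma 5.2, we get

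$$H'(t)\le-4I+\sum_xs_x\nu_t(\tau_x)\le-4I+\sum_x\Big(I(B_x)+\tfrac14s_x^2e^{2W(x)}\Big),$$

where W(x) is the size of the cell of x. Now $\sum_xI(B_x)\le2I$, H(0) = 0 and H(T) ≥ 0. Stage k contains at most $4\cdot8^kW_k$ rotors. Thus

$$\langle I\rangle\le\omega^2\sum_{k\ge0}(8/9)^kW_ke^{2W_k},$$

and (4.2) gives the result. □

### 6.2. Slip.

Fix a smooth, odd, 2π-periodic function χ with χ(s) = s for |s| ≤ π − 1/20. Define the *angular velocity* of a cell v by

$$\Omega_v(a)=\sum_{x\in v}\sum_bp_x(b\mid a)\,\chi\big(\vartheta_v(b,a_{-x})-\vartheta_v(a)\big). \tag{6.1}$$

For a motor, set $\Omega_v=\omega3^{-K}$.

Because χ is odd, the term of (6.1) belonging to x is annihilated by $E_x$. Hence $\Omega_o$ has mean zero under every Gibbs distribution of Γ.

LEMMA 6.2. *For a link e = (u,v) of stage k,*

$$|\langle\Omega_u\rangle-M_e\langle\Omega_v\rangle|\le\beta^{CW_k}\big(\langle I_e\rangle+\omega e^{-c\beta W_k}\big)+C/T .$$

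*Proof.* Suppose first that v is not a motor. Put $\Phi=\chi(\vartheta_u-M_e\vartheta_v)$. For profiles a, a′ that differ at one agent, define

$$D(a,a')=\chi\big(\vartheta_u(a')-\vartheta_u(a)\big)-M_e\,\chi\big(\vartheta_v(a')-\vartheta_v(a)\big)-\Phi(a')+\Phi(a).$$

This function is bounded and antisymmetric. It vanishes unless the revising agent is a rotor of u or v.

If e is not strained in a, one revision changes $\vartheta_u$ and $\vartheta_v$ by $O(1/W_k)$. All arguments of χ then lie in its linear range, so D(a,a′) = 0. By antisymmetry, D vanishes unless e is strained in both profiles.

Writing $a'=(b,a_{-x})$ and using detailed balance,

$$\nu_t(\Omega_u-M_e\Omega_v-\mathcal L\Phi)=\frac12\sum_{x,a,b}\mu_t(a)p_x(b\mid a)\big(\varphi(a)^2-\varphi(a')^2\big)D(a,a').$$

Factorise the difference of squares and apply Cauchy–Schwarz. The modulus of the right side is at most

$$C\big(I_e\,W_k\,\nu_t(e\text{ is strained})\big)^{1/2}\le\beta^{CW_k}\big(I_e+e^{-c\beta W_k}I_e^{1/2}\big),$$

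by Lemma 5.4. Now average over time. Since $\nu_t(\mathcal L\Phi)=\frac d{dt}\nu_t(\Phi)$, we have $|\langle\mathcal L\Phi\rangle|\le C/T$. By (5.1) and Lemma 6.1, $\langle I_e^{1/2}\rangle\le\beta^{CW_0}\omega$. This proves the claim.

If v is a motor, then $\vartheta_v$ does not jump, and the same calculation bounds $\nu_t(\Omega_u-\mathcal L\Phi)$. In this case

$$\tfrac d{dt}\nu_t(\Phi)=\nu_t(\mathcal L\Phi)-\Omega_v\,\nu_t\big(\chi'(\vartheta_u-\vartheta_v)\big).$$

Here χ′ = 1 unless e is strained. The additional error is at most $C\omega\,\nu_t(e\text{ is strained})$, which has the required form by Lemma 5.4. □

### 6.3. A stationary distribution that is not Gibbs.

THEOREM 6.3. *For every d ≥ 3, there is a lattice potential game on Z^d, built from three kinds of two-player local game, for which SAP has a stationary distribution that is not Gibbs. Specifically, for every sufficiently small ω > 0, the game Γ has a stationary distribution ν with*

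$$\omega/2\le\nu(\Omega_o)\le3\omega/2 .$$

*Proof.* Write k(u) for the stage of a cell u. Along any path from the root to a motor, the following sum telescopes:

$$\sum_{e=(u,v)}3^{k(u)}\big(\langle\Omega_u\rangle-M_e\langle\Omega_v\rangle\big)=\langle\Omega_o\rangle-\omega .$$

Average this identity over the $4^K$ paths. A link of stage k lies on a fraction $4^{-k}$ of them, and each path contains at most $2^{k+3}$ such links. Lemma 6.2 gives

$$|\langle\Omega_o\rangle-\omega|\le\sup_k\Big[\big(\tfrac34\big)^k\beta^{CW_k}\Big]\sum_e\langle I_e\rangle+8\omega\sum_k6^k\beta^{CW_k}e^{-c\beta W_k}+\frac{C6^K}T .$$

By (4.2), (5.1) and Lemma 6.1, this is at most

$$\beta^{CW_0}\omega^2+\big(\beta^Ce^{-c\beta}\big)^{W_0}\omega+C6^K/T .$$

The middle term is at most ω/4 because β is large. The first is at most ω/4 once ω is small. Neither condition involves K.

Take $T=7^K$, and let $\nu^{(K)}$ be the time average of $\nu_t$. Extend it to Z³ by giving all other agents independent uniform actions. Let ν be a subsequential weak limit as K → ∞.

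For a local F and all large K, the truncation does not affect the revision probabilities that appear in $\mathcal LF$. Hence $|\nu^{(K)}(\mathcal LF)|\le2\|F\|_\infty/T$. It follows that ν is stationary for SAP in Γ, a game with no motors.

Since $\Omega_o$ is local, $|\nu(\Omega_o)-\omega|\le\omega/2$. Every Gibbs distribution gives $\Omega_o$ mean zero, so ν is not Gibbs.

For d > 3, place Γ in a three-dimensional coordinate subspace and give all other agents zero reward. □

COROLLARY 6.4. *Theorem 3.1 is false in every dimension d ≥ 3: there is a two-action lattice potential game with a stationary distribution that is not Gibbs.*

*Proof.* Replace each agent y of Γ by log₂q agents who hold the binary digits of its action. Dilate the lattice to give them distinct sites. The range and payoffs remain bounded, and the distributions $\mu_t$ are unchanged.

Let $I'_y$ be the sum of $\mu_t(\operatorname{Var}_z\varphi)$ over the digits z of y. The conditional law of these digits has all atoms at least $1/C_\beta$, so $I_y\le C_\beta I'_y$. The estimates of Section 5 therefore hold with I′ in place of I.

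Define $\Omega_v$ by summing (6.1) over digit revisions. Each revision still changes only one rotor, and the total revision rate of a cell grows by the factor log₂q. The proofs of Lemma 6.1, Lemma 6.2 and Theorem 6.3 now apply with I′ in place of I. □

## 7. Spatial adaptive play with learned reward functions.

We now return to finite networks.

THEOREM 7.1. *Consider Q-learning SAP in finite two-action games in Z^d.*

*(i) If d ≤ 2, it equilibrates locally on the class of games with any given bounds and noise level.*

*(ii) If d ≥ 3, there are bounds, and constants ρ, δ, $c_0$ > 0, with the following property. For arbitrarily large N, there is an N-agent game with these bounds, an initial state and an agent i such that $g_{i,\rho}(\bar\nu_T)\ge\delta$ at $T=c_0N^{1/3}$. This holds with no noise and exact initial estimates.*

*Proof.* (i) The estimates are truncated, so all revision probabilities are bounded below. In each unit of time, agent i therefore samples any given local joint action with conditional probability bounded below. By the martingale maximal inequality, the probability that some average of m or more of the corresponding errors exceeds η in modulus is at most $C\sigma^2/(m\eta^2)$, the averages being taken over initial segments. Hence $\mathbb E\|Q_i^t-r_i\|_\infty\to0$, uniformly over games, agents and initial states.

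Suppose that local equilibration fails. Then there are games, agents and times $T_n\to\infty$ whose gaps exceed a fixed δ at a fixed radius ρ. Translate these agents to the origin, and fill the missing sites with agents of zero reward. Pass to a subsequence along which every local game converges and $\bar\nu_{T_n}$ converges weakly to some ν.

Dynkin's formula and the convergence of the estimates show that $\nu(\mathcal LF)=0$ for every local F, where $\mathcal L$ belongs to the limiting game. By Theorem 3.1, ν is Gibbs. The gaps therefore tend to zero, which is a contradiction.

(ii) Take the game and the distribution ν of Corollary 6.4. Restrict the game to a three-dimensional box of radius n, so that N = (2n+1)³. With no noise and exact estimates, Q-learning SAP is SAP.

Start the finite and infinite processes from the same sample of ν, using the same clocks and random choices. A disagreement can affect $\Omega_o$ only through a chain of m successive revisions, each within range of the previous one, where m is at least a constant multiple of n. By time T this has probability at most $(C'T)^m/m!$, where C′ depends only on the infinite game. This tends to zero for $T=c_0N^{1/3}$ if $c_0$ is small.

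Thus $\bar\nu_T(\Omega_o)\ge\omega/4$ for large n, and the same holds for some deterministic initial profile. Finally, $\Omega_o$ is a fixed finite sum of bounded local functions $F_x$ with $E_xF_x=0$. For one of them, $|\bar\nu_T(E_xF_x-F_x)|$ is bounded below independently of n. □

## 8. Conclusions.

We have shown that the Holley–Stroock theorem is sharp in the dimension. For distributed control, this means that sparse interaction makes reward estimation local, but need not make the adaptation of strategies local. On planar lattices, SAP equilibrates near each agent in size-independent time. In three dimensions, distant agents can sustain a cycle at the origin indefinitely, even when all rewards are known.

Several questions remain. First, our game is not translation invariant, and we do not settle the question for translation invariant potentials such as the ordinary Ising model. Second, the constants in the construction are very large, and it would be useful to know whether simpler games behave in the same way. Third, part (ii) of Theorem 7.1 uses exact estimates; we have not determined whether the cycle survives an initial period of noisy estimation.
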